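# A SHARP GROWTH CONDITION FOR THE OPTIMALITY PRINCIPLE IN CONVEX CONTROL OF THE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and main results.** Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary $\Gamma$, and let $1<P\le n/2$, $1/P+1/P'=1$. We write $L^s$ for $L^s(\Omega)$, $\|\cdot\|_s$ for its norm and $1_E$ for the characteristic function of a set $E$.

Let $B$ be a linear operator bounded both in $L^1$ and in $L^\infty$, for instance the identity $I$ or multiplication by $1_E$. Its adjoint $B^*$ has the same property. Let $g:\Omega\times\mathbb R\times\mathbb R\to[0,+\infty]$ be measurable, and convex and lower semicontinuous in the last two variables. The subdifferential in these variables is denoted by $\partial g$. We study the problem

$$\inf\Big\{J(u)=\int_\Omega g(x,y(x),u(x))\,dx\ ;\ u\in L^P\Big\},\tag{1.1}$$

$$\Delta y=Bu,\qquad y|_\Gamma=0.\tag{1.2}$$

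A pair $[y,u]$ with $u\in L^P$ satisfying (1.2) is called admissible. It is called *extremal* if there is $p$ with $\Delta p\in L^1$, $p|_\Gamma=0$, such that

$$[-\Delta p(x),B^*p(x)]\in\partial g(x,y(x),u(x))\quad\text{a.e. in }\Omega,\tag{1.3}$$

$$u\,B^*p-y\,\Delta p\in L^1.\tag{1.4}$$

For a pair of finite cost satisfying (1.3), condition (1.4) says that the dual cost is finite. It holds automatically when $p,\Delta p\in L^{P'}$.

From his formula for the subdifferential of a composed function, Tiba [8, Corollary 2] deduced that the optimal pairs are exactly the extremal ones, with $p\in L^{P'}$. His growth hypothesis concerns a single value $u_0$ of the control: $|g(x,y,u_0)|$ should grow at most like $|y|^P$. We ask how far this hypothesis can be relaxed. For $P>n/2$ all states are bounded, which is why that case is left aside.

The growth allowed by the embedding theorems for $W^{2,P}(\Omega)$ is

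$$S(t)=t^{q_*},\quad q_*=\frac{nP}{n-2P},\quad\text{if }n>2P;\qquad S(t)=\exp(t^{P'})-1\quad\text{if }n=2P.$$

We measure the excess over it by a nondecreasing function $\omega:[0,\infty[\,\to[1,\infty[$ and put $\Phi(t)=S(t\,\omega(t))$. Our hypothesis is that, for some $u_0\in\mathbb R$, $\alpha>0$ and $\beta\in L^1$,

$$g(x,y,u_0)\le\alpha\,\Phi(|y|)+\beta(x),\qquad\forall y\in\mathbb R,\ \text{a.e. in }\Omega.\tag{1.5}$$

**Theorem 1.** *Under* (1.5), *every optimal pair is extremal. Moreover, the following properties of the nondecreasing function $\omega$ are equivalent.*

(a) *One has*

$$\int_1^\infty\frac{dt}{t\,\omega(t)^{n/(n+2)}}=+\infty.\tag{1.6}$$

(b) *For all $B$ and $g$ as above satisfying* (1.5), *every extremal pair is optimal.*

(c) *For $B=I$, if two integrands satisfying* (1.5) *have the same subdifferential a.e. along an admissible pair, then this pair is optimal for both or for neither.*

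Take $\omega(t)=\log^\delta(e+t)$, $\delta\ge0$. Then the optimality principle holds throughout the class (1.5) if and only if $\delta\le1+2/n$. For $P=2$, the last admissible growths in this scale are

$$\exp\big(y^2\log^3(e+|y|)\big)\quad(n=4),\qquad\qquad |y|^{10}\log^{14}(e+|y|)\quad(n=5).$$

Beyond the limit it is sufficiency that fails, although the problem is convex. By (c), no other choice of the class of adjoint states can restore the principle.

Interiority arguments such as that of [8] extend to the growth $S$, since the cost at $u_0$ is then continuous on $W^{2,P}(\Omega)$. They allow any $B$ bounded in $L^P$ and produce a multiplier in $L^{P'}$. We shall see that such a multiplier may fail to exist as soon as $\omega$ is unbounded. The recent necessary and sufficient conditions in [3, Theorem 4.3], for integrable controls, also stay below the corresponding embedding exponent. Koch and Kristensen [6] need no upper growth bound and use a condition like (1.4), but their integrands depend only on the highest derivatives.

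Behind Theorem 1 lies the validity of Green's formula outside the duality of Sobolev spaces, which is the setting of Brezis and Browder [2]. A logarithmic gain and a divergence condition of a similar kind are known for Jacobians [4], [5]. For integrals of the gradient, solutions of the Euler equation that do not minimize arise from Zhikov's examples [9], and sharp logarithmic thresholds for a planar checkerboard were found in [1]. We borrow from these works the device of a linear functional that vanishes on regular competitors but not on all of them. The first assertion of Theorem 1 adapts a standard argument of Rockafellar [7]. To our knowledge, the criterion (1.6) and the examples below are new.

Section 2 is devoted to Theorem 1. In Section 3 we show that the failure occurs even for smooth, strictly convex integrands and, for every exponent above $q_*$, for power costs with suitable control and observation regions.

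**2. Proof of Theorem 1.** Put $\theta=2/n$ and $\gamma=n/(n+2)=1/(1+\theta)$. The letter $C$ denotes various positive constants. Since $S$ is convex and $S(0)=0$, the function $\Phi(t)/t$ is nondecreasing. It tends to infinity, and $\Phi(1)\ge1$.

Let $G$ be the Green operator of $-\Delta$ in $\Omega$. For $h\in L^1$, the relations $-\Delta p=h$, $p|_\Gamma=0$ are understood as $p=Gh$. Put $A=-GB$ and $A^*=-B^*G$, so that (1.2) reads $y=Au$. The kernel of $G$ is symmetric and lies between $0$ and $C|x-z|^{2-n}$. Hence $A$ and $A^*$ are bounded in $L^1$ and in $L^\infty$, and

$$\int_\Omega h\,Av=\int_\Omega v\,A^*h\quad\text{if one of }h,v\text{ is in }L^1\text{ and the other in }L^\infty.\tag{2.1}$$

Optimizing the inequality $|Gf|\le C(\rho^2\|f\|_\infty+\rho^{2-n}\|f\|_1)$ over $\rho>0$, we also get

$$\|Af\|_\infty+\|A^*f\|_\infty\le C\|f\|_1^{\theta}\|f\|_\infty^{1-\theta}.\tag{2.2}$$

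*Optimal pairs are extremal.* Let $[\bar y,\bar u]$ be optimal, and define

$$V(z)=\inf_{u\in L^P}\int_\Omega g(x,Au+z,u),\qquad z\in L^\infty.$$

This function is convex and nonnegative. The choice $u=u_0$ shows that it is bounded on bounded sets. So $J(\bar u)=V(0)$ is finite and $V$ has a subgradient $\mu\in(L^\infty)'$ at $0$. For measurable $E$ and $M>0$,

$$\pm M\mu(1_E)\le V(\pm M1_E)\le C+\alpha\,\Phi(M+\|Au_0\|_\infty)\,|E|,$$

with $C$ independent of $E$ and $M$. Thus $\mu(1_E)\to0$ as $|E|\to0$. By the Radon–Nikodym theorem, $\mu$ is given by some $h\in L^1$, and

$$\int_\Omega g(x,Au+z,u)\ge J(\bar u)+\int_\Omega hz,\qquad\forall u\in L^P,\ z\in L^\infty.\tag{2.3}$$

Put $p=Gh$ and $k=B^*p=-A^*h$. Take $u=\bar u+b1_E$ and $z=a1_E-A(b1_E)$ in (2.3), and use (2.1). As $E$ is arbitrary, for almost every $x$ and all rational $a,b$ we obtain

$$g(x,\bar y+a,\bar u+b)\ge g(x,\bar y,\bar u)+ah+bk.$$

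If $\operatorname{Dom}g(x,\cdot,\cdot)$ has interior points, this inequality extends to them by continuity, and then to the whole domain by convexity along segments. Otherwise the domain is the line $\mathbb R\times\{u_0\}$, on which $g(x,\cdot,\cdot)$ is continuous, and $\bar u(x)=u_0$. In both cases (1.3) follows.

Let $F=h\bar y+k\bar u$. The subgradient inequality tested at $[0,u_0]$ gives $F\ge ku_0-\beta$. Let $E=\{|\bar y|+|\bar u|\le M\}$, and let $[\zeta,v]$ equal $[\bar y,\bar u]$ on $E$ and $[0,u_0]$ elsewhere. With $u=v$ and $z=\zeta-Av$, (2.3) yields

$$\int_EF\le\|\beta\|_1+|u_0|\,\|k\|_1.$$

Letting $M\to\infty$ we find $F\in L^1$, which is (1.4).

*(a) implies (b).* Let $[\bar y,\bar u]$ be extremal, with $h=-\Delta p$, $k=B^*p$ and $F=h\bar y+k\bar u$. Given $u\in L^P$, put

$$v=u-\bar u,\qquad w=1+|v|^P+|\beta+F-ku_0|\in L^1.$$

The subgradient inequality tested at $[\pm s,u_0]$ gives

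$$s|h|\le\alpha\Phi(s)+w,\qquad\forall s\ge0.\tag{2.4}$$

For $j\ge0$ let $\omega_j=\omega(2^j)$ and $\lambda_j=\Phi(2^j)$. Then $\lambda_{j+1}\ge2\lambda_j$ and $S^{-1}(\lambda_j)=2^j\omega_j$. Define

$$E_j=\{w\le\lambda_j\},\qquad D_0=E_0,\qquad D_j=E_j\setminus E_{j-1},\qquad m_j=\int_{D_j}w.$$

Thus $\sum m_j<\infty$. Taking $s=2^{j-1}$ in (2.4), or $s=1$ if $j=0$, we see that $|h|\le C2^{-j}w$ on $D_j$. Consequently

$$\|h1_{D_j}\|_1\le C2^{-j}m_j\quad(j\ge0),\qquad\|v1_{D_j}\|_1\le\lambda_{j-1}^{-1/P'}m_j\quad(j\ge1).\tag{2.5}$$

Since $\lambda_j^{1/P-\theta}\le2^j\omega_j$, (2.2) gives

$$\|A^*(h1_{D_j})\|_\infty\le C2^{-j}\lambda_j^{1-\theta}m_j^\theta\le C\omega_j\lambda_j^{1/P'}m_j^\theta.\tag{2.6}$$

Next split $D_j$ into the sets where $2^i\le w<2^{i+1}$, $0\le i\le\log_2\lambda_j$, and let $m_{ji}$ be the integral of $w$ over the $i$-th set. By (2.2),

$$\|A(v1_{D_j})\|_\infty\le C\sum_i2^{i(1/P-\theta)}m_{ji}^\theta.$$

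For $n>2P$ the sum is at most $C\lambda_j^{1/q_*}m_j^\theta$. For $n=2P$ it is at most $(1+\log_2\lambda_j)^{1/P'}m_j^\theta$, by Hölder's inequality. In both cases

$$\|A(v1_{D_j})\|_\infty\le CS^{-1}(\lambda_j)\,m_j^\theta=C2^j\omega_jm_j^\theta.\tag{2.7}$$

The functions $h$ and $v$ are bounded on $E_l$. Hence (2.1) gives

$$R_l:=\int_{E_l}(h\,Av-v\,A^*h)=\int_{\Omega\setminus E_l}\big(v\,A^*(h1_{E_l})-h\,A(v1_{E_l})\big).$$

From (2.5)–(2.7) and the monotonicity of $\omega$,

$$|R_l|\le C\sum_{j\le l<i}\omega_j\Big(\big(\lambda_j/\lambda_{i-1}\big)^{1/P'}+2^{j-i}\Big)m_j^\theta m_i\le C\omega_l\sum_{j\le l<i}2^{-(i-j)/P'}m_j^\theta m_i.$$

We raise this to the power $\gamma<1$. Since $\theta\gamma+\gamma=1$, we have $(m_j^\theta m_i)^\gamma\le m_j+m_i$, and so

$$\sum_l\Big(\frac{|R_l|}{\omega_l}\Big)^\gamma\le C\sum_{j<i}(i-j)\,2^{-\gamma(i-j)/P'}(m_j+m_i)<\infty.$$

Condition (1.6) means that $\sum\omega_l^{-\gamma}=\infty$. Therefore $R_l\to0$ along a subsequence. By (1.3),

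$$\int_{E_l}g(x,Au,u)\ge\int_{E_l}g(x,\bar y,\bar u)+R_l,$$

and monotone convergence gives $J(u)\ge J(\bar u)$.

*(b) implies (c).* Under (b), optimal and extremal pairs coincide. Extremality involves $g$ only through its subdifferential along the pair.

For the last implication we construct two functions that violate Green's formula. From now on we assume, as we may, that $0\in\Omega$, and we put $N=n-2>0$.

**Lemma.** *Suppose that the integral in* (1.6) *converges. Then there are functions $Y,U,p,h$, compactly supported in $\Omega$ and smooth outside $0$, and a function $w\in L^1$, $w\ge1$, bounded outside each neighbourhood of $0$, such that $Y=-GU$, $p=Gh$ and*

$$|Y|^P+|U|^P+|p|+|h|\le w,\qquad s|h|\le\Phi(s)+w\quad\forall s\ge0.\tag{2.8}$$

*Moreover, $F=hY+pU$ satisfies*

$$F\in L^1,\qquad\int_\Omega F\ne0,\qquad\lim_{x\to0}F(x)/w(x)=+\infty.\tag{2.9}$$

*Proof.* Put $c=n/(2q_*)$ if $n>2P$, and $c=1/(2P')$ if $n=2P$. The function $f(\tau)=\omega(e^{c\tau})^{-\gamma}$ is nonincreasing and integrable on $[0,\infty[$, so $\sum2^jf(2^j)<\infty$. Choose $c_j>0$ with $\sum c_j<\infty$ and $c_j/(2^jf(2^j))\to\infty$, and set

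$$m(\tau)=\sum_{j\ge0}\frac{c_j2^j}{(2^j+\tau)^2}.$$

This function is smooth and integrable, decreases to $0$, and satisfies

$$m\ge c_0(1+\tau)^{-2},\qquad|m'|\le2m/\tau,\qquad|m''|\le6m/\tau^2.\tag{2.10}$$

On $[2^j,2^{j+1}]$ we have $m\ge c_j2^{-j}/9$. Hence $m/f\to\infty$, that is,

$$m(\tau)^{1+\theta}\,\omega(e^{c\tau})\to\infty\qquad(\tau\to\infty).\tag{2.11}$$

Define also

$$\nu(\tau)=\frac{m(\tau)}{m(\tau)^{1/2}+\big(\int_\tau^\infty m\big)^{1/2}},\qquad K(\tau)=1+\int_\tau^\infty\nu.$$

The function $\nu$ is smooth, bounded and integrable, and $\nu/m\to\infty$.

We take $Y$ and $p$ to be functions of $t=-\log|x|\ge e$, and put $U=\Delta Y$, $h=-\Delta p$ for $x\ne0$. With dots denoting derivatives in $t$, we have $\Delta Y=e^{2t}(\ddot Y-N\dot Y)$. It follows that

$$F=-e^{nt}\dot W,\qquad\text{where }W=e^{-Nt}(Y\dot p-p\dot Y).\tag{2.12}$$

The volume element is $\sigma_ne^{-nt}dt$, where $\sigma_n$ is the area of the unit sphere. Let $\tau=t$ if $n>2P$ and $\tau=\log t$ if $n=2P$. Below, $m,\nu,K$ are evaluated at $\tau$. Put

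$$a=m^{1/P}e^{2c\tau},\qquad w_0=e^{nt}m\,\dot\tau.$$

Then $w_0$ is integrable near $x=0$, and both $a$ and $w_0$ tend to infinity with $t$. We claim that $Y,p$ can be chosen so that $W=K$ and

$$|Y|+|\dot Y|\le Ca,\qquad|p|+|\dot p|\le Ce^{Nt}/a,\tag{2.13}$$

$$|Y|+|U|\le Cw_0^{1/P},\qquad|p|+|h|\le C_1w_0/(ma).\tag{2.14}$$

Suppose $n>2P$. Put $b=e^{Nt}/a$ and let $\vartheta$ be a solution on $[e,\infty[$ of

$$\dot\vartheta=K-(\dot b/b-\dot a/a)\sin\vartheta\cos\vartheta.$$

By (2.10), the functions $\dot a/a$, $\dot b/b$ and their derivatives are bounded. So $\vartheta$ exists globally, and $\dot\vartheta$, $\ddot\vartheta$ are bounded. Take

$$Y=a\cos\vartheta,\qquad p=b\sin\vartheta.$$

The equation for $\vartheta$ says precisely that $W=K$. The derivatives of order at most two of $Y$ and of $p$ are bounded by $Ca$ and $Cb$ respectively. Since $e^{2t}a=w_0^{1/P}$ and $e^{2t}b=w_0/(ma)$, we obtain (2.13) and (2.14).

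Suppose $n=2P$. Now $a=m^{1/P}t^{1/P'}$, and (2.10) gives $|\dot a|+|\ddot a|\le Ca/t$. Take

$$Y=a,\qquad p=a\int_e^te^{Ns}K(\log s)\,a(s)^{-2}\,ds.$$

Again $W=K$. The logarithmic derivative of $e^{Nt}a^{-2}$ tends to $N$, so $0\le p\le Ce^{Nt}/a$. Together with $\dot p=(e^{Nt}K+p\dot a)/a$, this gives (2.13). Further,

$$|Y|+|U|\le Ce^{2t}a/t=Cw_0^{1/P}.$$

By (2.12), $F=e^{nt}\nu/t$. From $h=(F-pU)/a$ we then get $|p|+|h|\le Ce^{nt}/(ta)=Cw_0/(ma)$. The claim is proved.

In both cases $F/w_0=\nu/m\to\infty$, and $F$ is integrable near $0$. Directly from the definitions, $S^{-1}(w_0)\le Cm^{-\theta}a$. Put $T=ma/C_1$. For large $t$ we have $T\ge e^{c\tau}$ by (2.10), whence

$$\frac{T\omega(T)}{S^{-1}(w_0)}\ge C^{-1}m^{1+\theta}\omega(e^{c\tau})\to\infty$$

by (2.11). Thus $\Phi(T)\ge w_0$ for large $t$, while $|h|\le w_0/T$. If $s\le T$, then $s|h|\le w_0$. If $s\ge T$, then $s|h|\le s\Phi(T)/T\le\Phi(s)$. So (2.8) holds near $0$ with $w=Cw_0$.

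Now multiply $Y$ and $p$ by a smooth radial function equal to $1$ near $0$ and supported in a small ball, and redefine $U,h,F,W$ accordingly. Away from $0$, take for $w$ a large constant. Since $\Phi$ is superlinear, (2.8) then holds everywhere. The new $W$ vanishes outside the ball and tends to $1$ as $x\to0$, so (2.12) gives $\int_\Omega F=-\sigma_n$.

Finally, $a\to\infty$ and $ae^{-Nt}\to0$; for $n>2P$ the latter follows from $n/q_*<N$. By (2.13),

$$|x|^{n-1}\big(|Y|+|\nabla Y|+|p|+|\nabla p|\big)\to0\qquad(x\to0).\tag{2.15}$$

Integration by parts outside small balls shows that $\Delta Y=U$ and $-\Delta p=h$ as distributions in $\Omega$. The four functions are integrable and compactly supported, so mollification gives $Y=-GU$ and $p=Gh$. The Lemma is proved.

*(c) implies (a).* Suppose that (a) fails, and let $B=I$. With the functions of the Lemma, set

$$\begin{aligned}g_1(x,y,u)&=\big(1+h(x)y+p(x)u\big)^++|u|^P,\\ g_2(x,y,u)&=g_1(x,y,u)+(G|h|)(x)\,(|u|-1)^+,\end{aligned}\tag{2.16}$$

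and let $J_1,J_2$ be the corresponding costs. By (2.8), both integrands satisfy (1.5) with $u_0=0$, $\alpha=1$, $\beta=1+w$. They coincide for $|u|\le1$, and their common subdifferential at $[0,0]$ is $\{[h(x),p(x)]\}$.

By dominated convergence, the function

$$J_1(\varepsilon U)=\int_\Omega(1+\varepsilon F)^++|\varepsilon|^P\|U\|_P^P$$

has derivative $\int_\Omega F\ne0$ at $\varepsilon=0$. So $[0,0]$ is not optimal for $g_1$.

On the other hand, let $J_2(u)<\infty$ and $y=-Gu$. Since $G|h|\in L^1$, we have $\int_\Omega|u|\,G|h|<\infty$. Fubini's theorem gives $\int_\Omega(hy+pu)=0$, and therefore $J_2(u)\ge|\Omega|=J_2(0)$. So $[0,0]$ is optimal for $g_2$, and (c) fails. This completes the proof of Theorem 1.

**3. Applications to smooth costs and to power costs.** The integrands (2.16) are singular at $x=0$. The last relation in (2.9) allows us to move the singularity from the data to the extremal pair.

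**Theorem 2.** *Suppose that the integral in* (1.6) *converges, and let $B=I$. There is $g\in C^\infty(\overline\Omega\times\mathbb R^2)$, with positive definite Hessian in $[y,u]$ and with*

$$g(x,y,u)\ge|u|^P,\qquad g(x,y,0)\le C\big(\Phi(|y|)+1\big),\tag{3.1}$$

*for which problem* (1.1)–(1.2) *has an extremal pair of finite cost that is not optimal.*

*Proof.* Write $\xi=[y,u]$ and $\kappa(\xi)=(1+|\xi|^2)^{P/2}$. The Hessian of $\kappa$ is positive definite. Let $\chi$ be a smooth convex function on $\mathbb R$ which vanishes on $]-\infty,-1]$ and satisfies $0\le\chi'\le1$, $\chi'(0)=1$. Then $0\le\chi(s)\le(1+s)^+$. With the functions of the Lemma, put

$$\Xi=[Y,U],\qquad\eta=[h,p]-\nabla\kappa(\Xi),$$

$$g(x,\xi)=\kappa(\xi)+\chi\big(\eta(x)\cdot(\xi-\Xi(x))\big)\quad(x\ne0),\qquad g(0,\xi)=\kappa(\xi).$$

From (2.8) we have $|\nabla\kappa(\Xi)|\le Cw^{1/P'}$, $|\eta|\le Cw$ and $|\eta\cdot\Xi-F|\le Cw$. The argument of $\chi$ is therefore at most $C(1+|\xi|)w-F$. By (2.9), this tends to $-\infty$ as $x\to0$, uniformly for bounded $\xi$. Hence $g=\kappa$ in a neighbourhood of $\{0\}\times\mathbb R^2$, and $g$ is smooth, with positive definite Hessian in $\xi$.

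For $\xi=[y,0]$, (2.8) and Young's inequality bound the argument of $\chi$ by

$$\Phi(|y|)+|y|^P+Cw-F.$$

The function $Cw-F$ is bounded above, and $|y|^P\le C(\Phi(|y|)+1)$. This proves (3.1).

Since $\nabla_\xi g(x,\Xi(x))=[h(x),p(x)]$ and $F\in L^1$, the pair $\Xi$ is extremal. But

$$J((1+\varepsilon)U)=\int_\Omega\Big(\kappa((1+\varepsilon)\Xi)+\chi(\varepsilon\,\eta\cdot\Xi)\Big)$$

is finite and, by dominated convergence, has derivative $\int_\Omega F\ne0$ at $\varepsilon=0$. So $\Xi$ is not optimal, and Theorem 2 is proved.

We turn to a problem of the most usual form. Let $Q,O\subset\Omega$ be open sets, let $1<q<\infty$, and consider

$$\inf\Big\{\frac1q\int_O|y|^q+\frac1P\int_\Omega|u|^P\ ;\ \Delta y=1_Qu,\ y|_\Gamma=0\Big\}.\tag{3.2}$$

Its only optimal pair is $[0,0]$. The optimality system is

$$\Delta y=1_Qu,\qquad-\Delta p=1_O|y|^{q-2}y,\qquad|u|^{P-2}u=1_Qp,\qquad y|_\Gamma=p|_\Gamma=0,\tag{3.3}$$

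and (1.4) means exactly that the cost is finite.

**Theorem 3.** *Let $n>2P$. If $q\le q_*$, the only solution of* (3.3) *with finite cost is zero. For every $q>q_*$ there are disjoint open sets $Q,O$, each a countable union of concentric shells, for which* (3.3) *has a continuum of solutions with finite cost.*

*Proof.* The first assertion follows from Theorem 1 with $\omega\equiv1$.

Let $q>q_*$ and $q'=q/(q-1)$. Choose $\lambda$ with $n/q<\lambda<n/q_*$, and put

$$\mu=\lambda/N\in\,]0,1[,\qquad d=1+(1+2^\mu)^{-1}.$$

For a function $f$ of $s=|x|^{-N}$ we have $\Delta f=N^2|x|^{-2}s^2f''(s)$. Let $Y_0$ and $\Pi_0$ be the piecewise affine functions of $s>0$ that interpolate the values

$$Y_0(2^j)=(-2^\mu)^j,\qquad\Pi_0(2^jd)=(-2^{1-\mu})^j,\qquad j\in\mathbb Z.$$

Since $(2-d)/(d-1)=2^\mu$, we have $Y_0(2^jd)=0$ and $\Pi_0(2^j)=0$. Thus each function vanishes at the corners of the other. It follows that $Y_0\Pi_0'-\Pi_0Y_0'$ has no jumps, and so equals the constant $\Pi_0'(1)\ne0$.

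Let $r_j=2^{-j/N}$, and define $\varepsilon_j,\delta_j$ by

$$\varepsilon_j^{1/2+1/P'}=r_j^{\,n/q_*-\lambda},\qquad\delta_j^{1/2+1/q}=r_j^{\,\lambda-n/q}.$$

Both sequences decrease geometrically. Take $j_0$ so large that the shells

$$Q_j=\{|s-2^j|<2^j\varepsilon_j\},\qquad O_j=\{|s-2^jd|<2^j\delta_j\},\qquad j\ge j_0,$$

have disjoint closures and lie in a ball about $0$ whose closure is contained in $\Omega$. Let $Q=\bigcup Q_j$ and $O=\bigcup O_j$.

On each $Q_j$, replace $Y_0$ by the quadratic polynomial in $s$ that joins its two affine pieces in a $C^1$ manner. Multiply the result by a smooth function of $s$ that rises from $0$ to $1$ inside $Q_{j_0}$, and call the product $Y$. Obtain $\Pi$ from $\Pi_0$ in the same way, using the shells $O_j$. Then $U=\Delta Y$ vanishes a.e. outside $Q$, and $H=-\Delta\Pi$ vanishes a.e. outside $O$. Moreover,

$$|U|\le Cr_j^{-\lambda-2}/\varepsilon_j,\quad|\Pi|\le C\varepsilon_jr_j^{\lambda-N}\quad\text{on }Q_j,\qquad|Q_j|\le C\varepsilon_jr_j^n,$$

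$$|H|\le Cr_j^{\lambda-n}/\delta_j,\quad|Y|\le C\delta_jr_j^{-\lambda}\quad\text{on }O_j,\qquad|O_j|\le C\delta_jr_j^n.$$

By the choice of $\varepsilon_j$ and $\delta_j$,

$$\|U\|_{L^P(Q_j)}+\|\Pi\|_{L^{P'}(Q_j)}\le C\varepsilon_j^{1/2},\qquad\|Y\|_{L^q(O_j)}+\|H\|_{L^{q'}(O_j)}\le C\delta_j^{1/2}.$$

Therefore

$$U\in L^P,\qquad\Pi\in L^{P'}(Q),\qquad Y\in L^q(O),\qquad H\in L^{q'}.\tag{3.4}$$

We also have $|Y|+|x||\nabla Y|\le C|x|^{-\lambda}$ and $|\Pi|+|x||\nabla\Pi|\le C|x|^{\lambda-N}$. Since $0<\lambda<N$, relation (2.15) holds for $Y$ and $\Pi$. As before, $Y=-GU$ and $\Pi=GH$.

The integral of $HY+\Pi U$ over $\{s<s_1\}$ equals $-N\sigma_n(Y\Pi'-\Pi Y')(s_1)$. The integrand is in $L^1$ by (3.4). Letting $s_1\to\infty$ between the shells, we find

$$\int_\Omega(HY+\Pi U)=-N\sigma_n\Pi_0'(1)\ne0.\tag{3.5}$$

We conclude by the separating functional argument of [9], [1]. Here $Au=-G(1_Qu)$. With the graph norm, the space

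$$X=\{u\in L^P\ ;\ Au\in L^q(O)\}$$

is a closed subspace of $L^P\times L^q(O)$, and so is reflexive. By (3.4), the functional

$$\ell(u)=\int_OH\,Au+\int_Q\Pi\,u$$

is continuous on $X$. It vanishes on $L^\infty$ by (2.1), while $U\in X$ and $\ell(U)\ne0$ by (3.5).

The cost in (3.2) is convex, continuous and coercive on $X$. For every real $\rho$ it therefore has a minimizer $u_\rho$ on the hyperplane $\{\ell=\rho\}$. Put $y_\rho=Au_\rho$. Bounded variations of the control stay in this hyperplane, so

$$\int_O|y_\rho|^{q-2}y_\rho\,Av+\int_\Omega|u_\rho|^{P-2}u_\rho\,v=0,\qquad\forall v\in L^\infty.$$

Let $p_\rho=G(1_O|y_\rho|^{q-2}y_\rho)$. By (2.1), the last identity says that $|u_\rho|^{P-2}u_\rho=1_Qp_\rho$. Thus $y_\rho,u_\rho,p_\rho$ solve (3.3) with finite cost. Different values of $\rho$ give different solutions, and Theorem 3 is proved.

Finally, we show that the requirement $p\in L^{P'}$ of [8] cannot be kept for any unbounded $\omega$, even when (1.6) holds.

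**Proposition.** *If $\omega$ is unbounded and $B=I$, there are an integrand satisfying* (1.5) *and an optimal pair whose only adjoint state does not belong to $L^{P'}$.*

*Proof.* Choose $t_j\ge1$ with $\omega(t_j)\ge4^j$. Let $\Sigma_j$ be the ball centred at $0$ of measure $2^{-j}/\Phi(t_j)$; we use only large $j$. Put

$$h=\sup_j\frac{\Phi(t_j)}{t_j}1_{\Sigma_j},\qquad w=\sum_j\Phi(t_j)1_{\Sigma_j},\qquad p=Gh.$$

Then $0\le h\le w\in L^1$. Since $\Phi(t)/t$ is nondecreasing, $sh\le\Phi(s)+w$ for all $s\ge0$. Form $g_2$ by (2.16) with these $h$ and $p$. As in Section 2, it satisfies (1.5), the pair $[0,0]$ is optimal, and (1.3) forces the adjoint state to be $p$.

In a fixed small ball $\Sigma$ about $0$, the kernel of $G$ is at least $C^{-1}|x-z|^{2-n}$. Hence

$$p(x)\ge C^{-1}2^{-j}t_j^{-1}|x|^{2-n}\qquad\text{on }\Sigma\setminus\Sigma_j.$$

Integration in polar coordinates shows that, for large $j$, the norm of $|x|^{2-n}$ in $L^{P'}(\Sigma\setminus\Sigma_j)$ is at least $C^{-1}S^{-1}(1/|\Sigma_j|)\ge C^{-1}t_j\omega(t_j)$. So $\|p\|_{P'}\ge C^{-1}2^j$ for all large $j$, and $p\notin L^{P'}$.
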